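# Stronger Limitations of Truthful Maximin Share Approximation: Three Agents and Constant Incentive Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mechanisms without payments that divide indivisible goods among $n$ equally entitled, risk-neutral agents with nonnegative additive valuations. Goods may be discarded. Babaioff and Frosh [BF26a] showed that a mechanism that is truthful in expectation (TIE) cannot guarantee, in every realized allocation, more than $\frac67$ of the maximin share (MMS) for three agents, or more than $\frac9{10}$ for any $n\ge3$. We strengthen their theorem in three ways.

For three agents, we lower the bound from $\frac67$ to $\frac56$. The proof uses six goods, where exact MMS allocations always exist.

For every $n\ge3$, we show that the $\frac9{10}$ barrier withstands a constant relaxation of both truthfulness and fairness. Suppose that truthful reporting secures a $1-\delta$ fraction of the expected value of any misreport, and that at every profile the allocation is $\alpha$-MMS with probability at least $1-\rho$. On $n+5\lfloor n/3\rfloor$ goods, we prove that $\delta+\rho\ge\frac{10\alpha-9}{50\alpha}$, even if all agents share a public strict ranking. The previous bound required $\rho=0$ and decayed as $\frac1n$. We do not lower the constant $\frac9{10}$ itself for $n\ge4$.

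For two agents who share a public strict ranking, a case that the earlier theorem does not cover, we prove a TIE upper bound of $\frac45$.

## 1 Introduction

A set of indivisible goods must be divided among $n$ agents with equal entitlements and additive valuations. Each agent should receive a fair share, but only she knows what the goods are worth to her. We ask how much fairness is lost when she must also be willing to reveal these values.

**The maximin share benchmark.** An agent's *maximin share* (MMS) [Bud11] is the largest value $x$ such that the goods can be split into $n$ bundles, each worth at least $x$ to her. An allocation is $\alpha$-MMS if each agent obtains an $\alpha$ fraction of this benchmark. When valuations are known, $\alpha=1$ is achievable for two agents and $\alpha=\frac{11}{12}$ for three [FN22]. The achievable factor tends to one as $n$ grows [FG26a, LLTWZ26].

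**Private valuations and incentives.** A randomized mechanism is *truthful in expectation* (TIE) if no misreport raises an agent's expected value, whatever the others report. We require the share guarantee *ex post*, that is, in every allocation the mechanism may output. Babaioff, Feige, and Manaker Morag [BFM26] achieve $\frac23$ for two agents, and Ma, Tao, and Wang [MTW26] achieve $\frac16$ for all $n$.

Babaioff and Frosh [BF26a] prove upper bounds of $\frac23$ for two agents, $\frac67$ for three, and $\frac9{10}$ for every $n\ge3$. The last bound holds under a common public ranking of the goods. The December version of their paper extends it to Bayesian incentive compatibility (BIC).

**The remaining gap.** Three agents is the first case in which the optimal factor is unknown. For many agents there is a second issue. The profitable deviation in [BF26a] gains only an $O(\frac1n)$ fraction of the agent's utility, so that argument loses its force under any fixed tolerance for manipulation once $n$ is large. This leaves two questions.

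> *Can TIE mechanisms reach $\frac67$ for three agents? Can nearly truthful mechanisms approach the full MMS when there are many agents?*

We answer the first question negatively. The answer to the second is also negative whenever the multiplicative incentive slack is a constant below $\frac1{50}$.

### 1.1 Our Results

All results concern additive goods and mechanisms without payments. They permit free disposal and assume no symmetry or efficiency.

**A stronger bound for three agents.** No TIE mechanism for three agents guarantees more than $\frac56$-MMS ex post. Our instance has six goods. Exact MMS allocations exist whenever there are at most $n+5$ goods [FST22], so incentives account for the entire loss. The $\frac67$ instance of [BF26a] has nine goods, and on at most eight goods the best previous bound was $\frac9{10}$.

**Constant incentive slack for arbitrary numbers of agents.** For $n\ge3$, exceeding $\frac9{10}$ by a constant requires a constant violation of truthfulness or a constant probability of unfairness. Our bound is $\lfloor n/3\rfloor$ times that of [BF26a], and uses $n+5\lfloor n/3\rfloor$ goods instead of $n+5$. It holds under a common public ranking, and for approximate BIC under a suitable i.i.d. prior.

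For example, suppose truthful reporting always secures $99\%$ of the best attainable expected value. Then the ex-post factor is at most $\frac{18}{19}$ for every $n\ge3$. Such mechanisms therefore stay separated from nonstrategic algorithms as $n$ grows.

**Two agents with a public ranking.** If two agents share a public strict ranking of six goods, no TIE mechanism guarantees more than $\frac45$-MMS ex post. The $\frac23$ proof in [BF26a] uses reports with different rankings and does not apply to this domain.

**What remains open.** We give no mechanisms matching these bounds. For exact TIE and $n\ge4$, the best upper bound on the factor is still $\frac9{10}$.

### 1.2 Proof Approach

For two and three agents we use the three-report incentive chain of Lin, Tao, Wu, and Zhang [LTWZ26], which [BF26a] adapted from chores to goods. One report, $H$, is satisfied by a large good or by an entire pool of small goods. Another report, $L$, needs part of that pool, and thereby prevents a deviating agent from taking too much of it.

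The improvement for three agents comes from a different $L$. In [BF26a], all three bundles of $L$'s maximin partition contain valuable goods from the pool, and the pool has seven goods. Our $L$ places both large goods in the same bundle. Her other two bundles are single goods, and a pool of four goods suffices.

For general $n$, we take $\lfloor n/3\rfloor$ copies of the eight-good core of [BF26a]. Their bundle argument relies on there being a single core, whereas with many copies the agents can combine goods from different cores. We handle all such combinations with two systems of item weights.

### 1.3 Additional Related Work

**MMS approximation without incentives.** Feige, Sapir, and Tauber [FST22] rule out factors above $\frac{39}{40}$ for three agents. For large $n$, Feige and Grinberg [FG26b] prove an upper bound of $1-\Omega(1/\log n)$. The losses proved here are constant.

**Information and truthfulness.** Amanatidis, Birmpas, and Markakis [ABM16, Section 5] introduced the public-rankings model. They prove two-agent impossibilities in it for deterministic mechanisms, including the constant $\frac45$. Our two-agent result obtains that constant for all TIE mechanisms.

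**Best-of-Both-Worlds fairness.** For three agents, ex-ante proportionality is compatible with ex-post $\frac9{10}$-MMS [BF26b]. Our result widens the gap between this guarantee and what TIE permits.

**Construction credit.** The sequence of deviations in Sections 3 and 4, and the single-deviation method in Section 5, originate in [LTWZ26, Section 5] and were developed for goods in [BF26a]. The item values in Section 5 are those of [BF26a]. So are the ideas of breaking ties by small bonuses and of using a prior concentrated on one type. Certifying infeasibility by item weights is standard in bin covering. Our contributions are the six-good instances and the analysis of the replicated core.

### 1.4 Organization

Section 2 gives the definitions and the main theorem. Sections 3, 4, and 5 treat two agents, three agents, and general $n$, respectively. They can be read independently.

## 2 Model and statement of results

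There are $n$ risk-neutral agents and a finite set $G$ of goods. Each agent has a nonnegative additive valuation. There are no payments.

**Allocations and mechanisms.** An allocation is a tuple of $n$ disjoint subsets of $G$, which need not cover $G$. A mechanism assigns a lottery over allocations to each profile of reported valuations. We write $X_i(v_i,v_{-i})$ for the random bundle of agent $i$. Under a *common public ranking*, every valuation and every report must be strictly decreasing along one fixed order of the goods.

**Truthfulness in expectation.** For $0\le\delta<1$, a mechanism is *$(1-\delta)$-TIE* if
$$\mathbb E[v_i(X_i(v_i,v_{-i}))]\ \ge\ (1-\delta)\,\mathbb E[v_i(X_i(v_i',v_{-i}))]$$
for all $i$ and all admissible $v_i,v_i',v_{-i}$. We call $\delta$ the *slack*, and TIE means $\delta=0$.

For a distribution $F$ over valuations, the mechanism is *$(1-\delta)$-BIC under $F$* if the inequality holds for all $v_i,v_i'$ in the support of $F$, with both expectations also taken over $v_{-i}\sim F^{n-1}$.

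**Maximin shares.** Let $\mu_v=\max\min_j v(P_j)$, where the maximum is over partitions $(P_1,\dots,P_n)$ of $G$. Given $\alpha$, a bundle $S$ is *fair* for a report $v$ if $v(S)\ge\alpha\mu_v$. An allocation is $\alpha$-MMS if every agent's bundle is fair for her report. A mechanism is *$\alpha$-MMS with probability $1-\rho$* if, at each profile, it outputs such an allocation with probability at least $1-\rho$. The case $\rho=0$ is the *ex-post* guarantee.

**Theorem 1.** *In the model above, with free disposal:*

1. *For two agents and six goods, no TIE mechanism guarantees more than $\frac45$-MMS ex post, even under a common public ranking.*
2. *For three agents and six goods, no TIE mechanism guarantees more than $\frac56$-MMS ex post.*
3. *Let $n\ge3$ and $\frac9{10}<\alpha\le1$. If a mechanism for $n+5\lfloor n/3\rfloor$ goods is $(1-\delta)$-TIE and $\alpha$-MMS with probability $1-\rho$, then*
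$$\delta+\rho\ \ge\ \frac{\lfloor n/3\rfloor}{n}\cdot\frac{10\alpha-9}{10\alpha}\ \ge\ \frac{10\alpha-9}{50\alpha}.$$
*This holds even under a common public ranking.*

The upper bounds on the ex-post factor compare as follows.

| Setting | [BF26a] | This paper |
|---|---|---|
| $n=2$, TIE, common public ranking | not covered | $\frac45$ |
| $n=3$, TIE | $\frac67$ | $\frac56$ |
| $n\ge3$, fixed slack $0<\delta<\frac1{50}$ | no bound below $1$ for large $n$ | $\frac{9}{10-50\delta}$ |

**Quantitative truthfulness.** The next table lists the slack that is necessary for an ex-post factor $\alpha\le1$.

| Setting | [BF26a] | This paper |
|---|---|---|
| $n=3$ | $\frac{14\alpha-12}{109\alpha-6}$, for $\alpha>\frac67$ | $\frac{6\alpha-5}{12\alpha+26}$, for $\alpha>\frac56$ |
| $n\ge3$, $\alpha>\frac9{10}$ | $\frac{10\alpha-9}{10\alpha n}$ | $\lfloor n/3\rfloor\cdot\frac{10\alpha-9}{10\alpha n}$ |

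**Breaking ties.** Suppose several valuations are nonincreasing along an order $g_1,\dots,g_m$ of the goods. Given $\tau>0$, replace each such valuation $v$ by
$$\hat v(g_j)=v(g_j)+2^{-j}\tau .$$

**Lemma 1.** *The perturbed valuations share a strict ranking, and $v(S)\le\hat v(S)\le v(S)+\tau$ for every bundle $S$. Moreover:*

1. *If $S$ is fair for $\hat v$, then $v(S)\ge\alpha\mu_v-\tau$.*
2. *In a TIE mechanism, let an agent with valuation $\hat v$ receive $X$ by reporting truthfully and $X'$ by misreporting. Then $\mathbb E[v(X)]\ge\mathbb E[v(X')]-\tau$.*

*Proof.* The bonuses are positive, strictly decreasing, and sum to less than $\tau$. This proves the first sentence and gives $\mu_{\hat v}\ge\mu_v$. Hence a fair $S$ satisfies $v(S)\ge\hat v(S)-\tau\ge\alpha\mu_v-\tau$. Finally,
$$\mathbb E[v(X)]\ge\mathbb E[\hat v(X)]-\tau\ge\mathbb E[\hat v(X')]-\tau\ge\mathbb E[v(X')]-\tau.\qquad\square$$

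## 3 Two agents: an upper bound of $\frac45$ MMS under a common public ranking

Suppose a TIE mechanism is ex-post $\alpha$-MMS, where $\frac45<\alpha\le1$. Choose $0<\varepsilon<4\alpha-3$. There is one good $b$ and there are five unit goods.

| Report | $b$ | Each unit good | MMS is at least | Witnessing partition |
|---|---|---|---|---|
| $H$ | $5$ | $1$ | $5$ | $b$ ; five units |
| $A$ | $3+\varepsilon$ | $1$ | $4$ | $b$ and one unit ; four units |
| $L$ | $1$ | $1$ | $3$ | $b$ and two units ; three units |

Rank $b$ first and apply Lemma 1 with $\tau>0$ small enough that
$$\tau<\varepsilon/6,\qquad 5\alpha-\tau>4,\qquad 4\alpha-\tau>3+\varepsilon,\qquad 3\alpha-\tau>2.$$
In this section, agents hold and report the perturbed valuations, while we calculate with the unperturbed values in the table. Lemma 1(1) gives the following requirements:

- A fair bundle for $H$ contains $b$ or all five units.
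- A fair bundle for $A$ contains $b$ and a unit, or at least four units.
- A fair bundle for $L$ contains at least three goods.

**Step 1: bound the utility of $L$ against $H$.** Let $X_1,X_2$ be the bundles at $(L,H)$. Suppose agent 2 reports $A$ instead. She can receive at most three goods, because her opponent needs three. She therefore receives $b$ and a unit, worth at least $6$ under $H$. Lemma 1(2) gives $\mathbb E[H(X_2)]\ge6-\tau$. Since $H(G)=10$ and $L\le H$ on every good,
$$\mathbb E[L(X_1)]\le\mathbb E[H(X_1)]\le4+\tau.$$

**Step 2: bound the utility of $A$ against $H$.** Let $Y$ be agent 1's bundle at $(A,H)$. If $Y$ contained $b$, it would also contain a unit, and no fair bundle would remain for $H$. So $Y$ consists of units, and $A(Y)=L(Y)$. An agent of type $L$ can obtain $Y$ by reporting $A$. Hence
$$\mathbb E[A(Y)]=\mathbb E[L(Y)]\le\mathbb E[L(X_1)]+\tau\le4+2\tau.$$
The same argument applies with the agents exchanged.

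**Step 3: an agent of type $A$ gains by reporting $H$.** At $(H,H)$, one agent receives $b$ and the other receives all five units. As $A(G)=8+\varepsilon$, one of the two agents has expected $A$-value at least $4+\varepsilon/2$ at this profile. Let her true type be $A$. Lemma 1(2) and Step 2 give $4+2\tau\ge4+\varepsilon/2-\tau$, contrary to $\tau<\varepsilon/6$. This proves Theorem 1(1). $\square$

## 4 Three agents: an upper bound of $\frac56$ MMS for TIE mechanisms

Suppose a mechanism is ex-post $\alpha$-MMS, where $\frac56<\alpha\le1$. Choose $0<\varepsilon<6\alpha-5$. The goods are $b_1,b_2,e_1,e_2,z_1,z_2$, and the reports are as follows.

| Report | Each $b_j$ | Each $e_j$ | Each $z_j$ | MMS is at least | Witnessing partition |
|---|---|---|---|---|---|
| $H$ | $4$ | $1$ | $1$ | $4$ | $\{b_1\},\ \{b_2\},\ \{e_1,e_2,z_1,z_2\}$ |
| $A$ | $5+\varepsilon$ | $3$ | $1$ | $6$ | $\{b_1,z_1\},\ \{b_2,z_2\},\ \{e_1,e_2\}$ |
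| $L$ | $1$ | $4$ | $1$ | $4$ | $\{e_1\},\ \{e_2\},\ \{b_1,b_2,z_1,z_2\}$ |

Call $P=\{e_1,e_2,z_1,z_2\}$ the *pool*. Since $4\alpha>3$ and $6\alpha>5+\varepsilon$, fairness imposes three requirements:

- A fair bundle for $H$ contains some $b_j$, or all of $P$.
- A fair bundle for $L$ contains some $e_j$, or all of $\{b_1,b_2,z_1,z_2\}$.
- A fair bundle for $A$ contains both $e_1$ and $e_2$, or some $b_j$ together with another good.

For the last requirement, note that a lone $b_j$ is worth $5+\varepsilon$ to $A$. A bundle with no $b$-good and at most one $e$-good is worth at most $5$.

**Lemma 2.** *The following hold in every $\alpha$-MMS allocation, in whatever order the agents make the stated reports.*

1. *With reports $L,A,H$, the bundle of the $A$-reporter has $H$-value at least $5$.*
2. *With reports $A,H,H$, the bundle of the $A$-reporter contains $e_1,e_2$ and neither $b_1$ nor $b_2$.*
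3. *With reports $H,H,H$, every good is allocated.*

*Proof.* (1) If the $A$-reporter held both $e$-goods, the $L$-reporter would need all four other goods, and the $H$-reporter would get nothing. So the $A$-reporter holds some $b_j$ and another good. These are worth at least $4+1$ under $H$.

(2) Suppose the $A$-reporter holds a $b$-good. Then she also holds a second good. If it is the other $b$-good, both opponents need all of $P$. If it belongs to $P$, both opponents need a $b$-good, and at most one remains. Both cases are impossible. Hence she holds no $b$-good, and fairness gives her $e_1$ and $e_2$.

(3) Some agent receives no $b$-good, and so receives $P$. The other two must receive one $b$-good each. $\square$

**Roadmap of the incentive comparisons.** We first assume exact TIE. Each row concerns a change in the report of one agent.

| Step | True valuation | Truthful profile | Profile after deviating | Conclusion |
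|---|---|---|---|---|
| 1 | $H$ (agent 2 or 3) | $(L,H,H)$ | $(L,A,H)$ or $(L,H,A)$ | Against $H,H$, type $L$ gets at most $8$. |
| 2 | $L$ | $(L,H,H)$ | $(A,H,H)$ | Against $H,H$, type $A$ gets at most $6$. |
| 3 | $A$ | $(A,H,H)$ | $(H,H,H)$ | Some agent of type $A$ gets more than $6$ by deviating. |

**Step 1: bound the utility of $L$ against two $H$-reports.** Let $X_1,X_2,X_3$ be the bundles at $(L,H,H)$. By Lemma 2(1), each of agents 2 and 3 can obtain $H$-value at least $5$ by reporting $A$. TIE therefore gives
$$\mathbb E[H(X_2)]\ge5,\qquad\mathbb E[H(X_3)]\ge5.$$
The bundles are disjoint and $H(G)=12$, so $\mathbb E[H(X_1)]\le2$. The valuation $L$ exceeds $H$ only on $e_1$ and $e_2$, by $3$ on each. Thus $L(S)\le H(S)+6$ for every bundle $S$, and
$$\mathbb E[L(X_1)]\le8.$$

**Step 2: bound the utility of $A$ against two $H$-reports.** Let $Y_1$ be agent 1's bundle at $(A,H,H)$. By Lemma 2(2), it consists of $e_1,e_2$ and possibly some $z$-goods. Therefore $L(Y_1)=A(Y_1)+2$ in every outcome. An agent of type $L$ can obtain $Y_1$ by reporting $A$, so Step 1 yields
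$$\mathbb E[A(Y_1)]=\mathbb E[L(Y_1)]-2\le\mathbb E[L(X_1)]-2\le6.$$
Steps 1 and 2 apply with any agent in the role of agent 1. Writing $Y_i$ for agent $i$'s bundle when she reports $A$ and both others report $H$, we obtain $\mathbb E[A(Y_i)]\le6$ for every $i$.

**Step 3: an agent of type $A$ gains by reporting $H$.** Let $Z_1,Z_2,Z_3$ be the bundles at $(H,H,H)$. By Lemma 2(3),
$$\sum_{i=1}^3\mathbb E[A(Z_i)]=A(G)=18+2\varepsilon.$$
Choose $i$ with $\mathbb E[A(Z_i)]\ge6+\frac{2\varepsilon}3$. Let her true valuation be $A$, and let both opponents report $H$. Truthful reporting gives her at most $6$, by Step 2. Reporting $H$ gives her at least $6+\frac{2\varepsilon}3$. This contradicts TIE and proves Theorem 1(2). $\square$

**Extension to approximate TIE.** Now let the mechanism be $(1-\delta)$-TIE. Lemma 2 does not involve incentives and still applies. Step 1 becomes
$$\mathbb E[H(X_1)]\le12-10(1-\delta),\qquad\text{so}\qquad\mathbb E[L(X_1)]\le8+10\delta.$$
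Step 2 then gives, for every agent $i$,
$$\mathbb E[A(Y_i)]\le\frac{8+10\delta}{1-\delta}-2=\frac{6+12\delta}{1-\delta}.$$
The incentive constraint of the agent chosen in Step 3 now implies
$$6+12\delta\ \ge\ (1-\delta)^2\Bigl(6+\frac{2\varepsilon}3\Bigr)\ \ge\ (1-2\delta)\Bigl(6+\frac{2\varepsilon}3\Bigr).$$
Equivalently, $\delta\ge\frac{\varepsilon}{36+2\varepsilon}$. Taking the supremum over $\varepsilon<6\alpha-5$ gives
$$\delta\ge\frac{6\alpha-5}{12\alpha+26}.\qquad\square$$

## 5 $n\ge3$: exceeding $\frac9{10}$ MMS requires constant incentive slack

**Theorem 2.** *Let $n\ge3$, $t=\lfloor n/3\rfloor$, and $\frac9{10}<\alpha\le1$. Let $\delta,\rho\ge0$ and $p>0$ satisfy*
$$\delta+\rho+np<\frac tn\cdot\frac{10\alpha-9}{10\alpha}.\tag{1}$$
*There are two additive valuations $\hat v,\hat w$ on $n+5t$ goods, sharing a strict ranking, with the following property. A mechanism without payments on the domain $\{\hat v,\hat w\}^n$ that is $\alpha$-MMS with probability $1-\rho$ is not $(1-\delta)$-TIE. Nor is it $(1-\delta)$-BIC under the prior that gives probability $p$ to $\hat w$ and $1-p$ to $\hat v$.*

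This implies Theorem 1(3). Indeed, if the first inequality there fails, then (1) holds for all small $p>0$. The second inequality follows from $n\le3t+2\le5t$.

**Roadmap: one bundle lemma and one deviation.** When everyone reports $\hat v$, some agent's expected value is a constant below $10$. If she alone switches to $\hat w$, every fair allocation gives her true value at least $10$. The main task is to prove the second statement when goods from different copies of the core can be mixed.

**The instance.** Write $n=3t+r$ with $r\in\{0,1,2\}$. By (1), we can choose $0<\varepsilon<10-\frac9\alpha$ such that
$$\delta+\rho+np<\frac{t\varepsilon}{10n}.$$
Note that $\varepsilon<1$. There are six kinds of goods. Their values are given by $v$ and $w$, while $u,\varphi,\psi$ are auxiliary additive functions.

| Kind | $s$ | $e$ | $d$ | $c$ | $b$ | $a$ | Total over $G$ |
|---|---|---|---|---|---|---|---|
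| Number of goods | $r$ | $t$ | $t$ | $t$ | $3t$ | $2t$ | $n+5t$ |
| $v$ | $10$ | $7$ | $6$ | $6-\varepsilon$ | $3$ | $1$ | $10n-t\varepsilon$ |
| $w$ | $9$ | $7$ | $5$ | $4$ | $3$ | $1$ | $9n$ |
| $u$ | $10$ | $7$ | $6$ | $6$ | $3$ | $1$ | $10n$ |
| $\varphi$ | $4$ | $3$ | $2$ | $2$ | $1$ | $1$ | $4n$ |
| $\psi$ | $8$ | $5$ | $4$ | $4$ | $3$ | $1$ | $8n$ |

Both $v$ and $w$ are nonincreasing from left to right. Let $\hat v,\hat w$ be their perturbations from Lemma 1, with $\tau>0$ small enough that
$$\alpha(10-\varepsilon)-\tau>9,\qquad9\alpha-\tau>8,\qquad\delta+\rho+np<\gamma:=\frac{t\varepsilon-\tau}{10n}.\tag{2}$$

**Step 1: the bundle requirements.** For $v$, form $t$ bundles of each of the shapes $\{a,b,c\}$, $\{a,b,d\}$, and $\{b,e\}$, and leave each $s$-good alone. This shows $\mu_v\ge10-\varepsilon$.

For $w$, use the shapes $\{a,a,e\}$, $\{b,b,b\}$, and $\{c,d\}$ instead. This shows $\mu_w\ge9$.

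By Lemma 1(1) and (2), a fair bundle $S$ for $\hat v$ satisfies $u(S)\ge v(S)>9$, and a fair bundle $Y$ for $\hat w$ satisfies $w(Y)>8$. Since $u$ and $w$ take integer values,
$$u(S)\ge10\qquad\text{and}\qquad w(Y)\ge9.\tag{3}$$

**Step 2: the bundle lemma.**

**Lemma 3.** *Let $Y,S_1,\dots,S_{n-1}$ be disjoint bundles with $w(Y)\ge9$ and $u(S_j)\ge10$ for every $j$. Then $v(Y)\ge10$.*

*Proof.* We first show that the other bundles leave little weight for $Y$.

*(i) $\varphi(Y)\le4$.* Every good satisfies $u\le3\varphi$. Hence $\varphi(S_j)\ge\frac{10}3$, and integrality gives $\varphi(S_j)\ge4$. Therefore $\varphi(Y)\le4n-4(n-1)=4$.

*(ii) $\psi(Y)\le8$.* Call the goods of kinds $s,e,d,c$ *large*. We have $\psi=u-2$ on large goods and $\psi=u$ on the others. If $S_j$ has at most one large good, then $\psi(S_j)\ge u(S_j)-2\ge8$. If it has at least two, then $\psi(S_j)\ge8$ because each weighs at least $4$. Therefore $\psi(Y)\le8n-8(n-1)=8$.

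*(iii) $v(Y)\ge10$.* Every good satisfies $v\ge w$, and goods of kinds $s,d,c$ satisfy $v\ge w+1$. If $Y$ contains one of the latter, then $v(Y)\ge w(Y)+1\ge10$.

Otherwise, $Y$ uses only kinds $e,b,a$, and $v(Y)=w(Y)$ is an integer that is at least $9$. Suppose it equals $9$.

- If $Y$ contains an $e$-good, the rest of $Y$ has value $2$ and so consists of two $a$-goods. Then $\varphi(Y)=5$, contrary to (i).
- If $Y$ contains no $e$-good, then $\psi(Y)=w(Y)=9$, contrary to (ii).

Thus $v(Y)\ge10$. $\square$

Consider a profile at which one agent reports $\hat w$ and all others report $\hat v$. By (3) and Lemma 3, every $\alpha$-MMS allocation gives this agent a bundle $Y$ with $\hat v(Y)\ge v(Y)\ge10$. Such an allocation is output with probability at least $1-\rho$, and values are nonnegative. Hence
$$\mathbb E[\hat v(Y)]\ge10(1-\rho).\tag{4}$$

**Step 3: compare truthful reporting with the deviation.** We have
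$$\hat v(G)\le10n-t\varepsilon+\tau=10n(1-\gamma).$$
At the profile $(\hat v,\dots,\hat v)$, some agent therefore has expected value at most $10(1-\gamma)$. Suppose the mechanism is $(1-\delta)$-TIE. Applying (4) to her deviation to $\hat w$ gives
$$1-\gamma\ \ge\ (1-\delta)(1-\rho)\ \ge\ 1-\delta-\rho.$$
This contradicts (2).

**Extension to Bayesian incentives.** Now draw the types independently from the prior in Theorem 2. Let $U_i$ be agent $i$'s expected value conditional on her type being $\hat v$, when everyone reports truthfully. In each outcome, the agents of type $\hat v$ together receive value at most $\hat v(G)$. Taking expectations,
$$\sum_{i=1}^n(1-p)U_i\le\hat v(G)\le10n(1-\gamma).$$
Choose $i$ with $(1-p)U_i\le10(1-\gamma)$.

All her opponents have type $\hat v$ with probability $(1-p)^{n-1}$. By (4), reporting $\hat w$ therefore gives her expected true value at least $10(1-\rho)(1-p)^{n-1}$. If the mechanism is $(1-\delta)$-BIC, then
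$$1-\gamma\ \ge\ (1-\delta)(1-\rho)(1-p)^n\ \ge\ 1-\delta-\rho-np.$$
This again contradicts (2), and completes the proof of Theorem 2. $\square$

## AI disclosure

The results and text of this paper were produced by an AI system. The proofs have not been machine-checked, and none relies on a computer search.
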